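\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{asp}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator*{\osc}{osc}

\begin{document}

\title{Well-posedness and weak approximation of an elliptic inverse problem, uniformly in the observational noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
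We study the Bayesian recovery of a log-normal permeability from finitely many point values of the pressure, for source-free Darcy flow across the unit cube in dimension $d\ge2$. The prior covariance is of order $(I-\Delta)^{-s}$, with any $s>d/2$. The usual stability and approximation bounds for this problem degenerate as the standard deviation $\sigma$ of the independent Gaussian observation errors tends to zero. We prove bounds which do not.

Let the sensors be at distance at least $\delta$ from each other and from the boundary. Let the readings lie between the two boundary pressures, and differ by at least $\delta$ from these and from each other. We show that the posterior is defined for all $0\le\sigma\le1$, exact data included, and that it is Lipschitz in the data and in $\sigma$ for the Wasserstein distance. The Lipschitz constant is polynomial in $1/\delta$. It does not depend on $\sigma$, nor otherwise on the number or position of the sensors.

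Truncating the Karhunen-Lo\`eve expansion at frequency $N$ changes the posterior mean and covariance of the pressure by at most such a constant times $N^{-2t}$, for any $t<s-d/2$, once $N$ exceeds a polynomial in $1/\delta$ and $\log(1/\sigma)$. If the truncated model is given the noise level $\max\{\sigma,N^{-t}\}$, then the logarithm is not needed and exact data are covered. With a bounded source term, the stability result and this last estimate hold locally around attainable, separated data, with constants independent of $\sigma$ but not shown to be polynomial.
\end{abstract}

\section{Introduction}\label{sec:intro}

In groundwater modelling the permeability is uncertain everywhere, whereas the pressure can be measured accurately in a limited number of wells. The relevant posterior distribution is therefore a random field conditioned on a few sharp, nonlinear constraints. Dashti and Stuart \cite{DS11} showed that, for a log-normal prior with H\"older continuous draws, this posterior is well defined and locally Lipschitz in the data. They also showed that Karhunen-Lo\`eve truncation at frequency $N$ perturbs the posterior mean and covariance of the pressure by $O(N^{-t})$, for any $t<s-d/2$. Better weak rates, and the effect of approximation on rare events, were left as questions.

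The constants in those results involve the inverse noise covariance and the reciprocal of the normalizing constant. They blow up when the measurements become accurate, and they give no useful control when the measurements are numerous. The same features are present in the general theory \cite{St10,Sp20}, and Sprungk \cite{Sp20} draws attention to the growing sensitivity of a concentrating posterior. It is natural to ask whether this reflects the inverse problem. Is the posterior stable, and can it be approximated at a fixed resolution, however small the noise? We show that this is so for separated data, and that the constants are then polynomial in the separation.

Let $D=(0,1)^d$, $d\ge2$, and write $x=(x^1,x')$. We consider the flow cell
\begin{equation}\label{eq:pde}
\begin{aligned}
-\nabla\cdot(\e^u\nabla p)&=0&&\text{in }D,\\
p&=x^1&&\text{on the faces }x^1=0\text{ and }x^1=1,\\
\partial_np&=0&&\text{on the other faces}.
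\end{aligned}
\end{equation}
Sources are added in Subsection \ref{ssec:source}. The data are
\[
y=\cG(u)+\sigma\eta,\qquad \cG(u)=\bigl(p(x_1),\dots,p(x_K)\bigr),\qquad\eta\sim\mathcal N(0,I).
\]
The prior $\mu_0$ is the law of
\begin{equation}\label{eq:prior}
u=\sum_{k\in\mathbb N_0^d}\sqrt{\lambda_k}\,\xi_k\varphi_k,\qquad \lambda_k\asymp(1+|k|)^{-2s},\qquad s>d/2.
\end{equation}
Here the $\xi_k$ are independent standard normals, and $\varphi_k$ is $\prod_i\cos(\pi k_ix^i)$ normalized in $L^2(D)$. The constant mode has no effect on \eqref{eq:pde}, so the mean-zero prior $\mathcal N(0,(-\Delta)^{-s})$ is covered too. If $\rho_\sigma$ is the density of $\mathcal N(0,\sigma^2I)$, then for $\sigma>0$ the posterior and the evidence are
\begin{equation}\label{eq:post}
\mu^{y,\sigma}(\ud u)=\frac{\rho_\sigma(y-\cG(u))}{Z(y,\sigma)}\,\mu_0(\ud u),\qquad Z(y,\sigma)=\int\rho_\sigma(y-\cG(u))\,\mu_0(\ud u).
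\end{equation}

We call the sensors \emph{$\delta$-separated} if they are at distance at least $\delta$ from each other and from $\partial D$. We write $\cY_\delta$ for the set of $y\in(0,1)^K$ such that any two of the numbers $0,y_1,\dots,y_K,1$ differ by at least $\delta$. For such sensors and data, Theorems \ref{t:main1} and \ref{t:main2} construct the exact-data posterior $\mu^{y,0}$ and give, for all $\sigma,\sigma'\in[0,1]$,
\begin{align*}
W_1(\mu^{y,\sigma},\mu^{y',\sigma'})&\le C\delta^{-\kappa}\bigl(|y-y'|+|\sigma-\sigma'|\bigr),\\
\|\bbE^{\mu^{y,\sigma}}p-\bbE^{\nu^N}p\|_{C^1(\overline D)}&\le C\delta^{-\kappa}N^{-2t}\qquad\text{for }N\ge C\delta^{-\kappa}.
\end{align*}
Here $W_1$ is the Wasserstein distance, $t<s-d/2$, and $\nu^N$ is the truncated posterior with noise level $\max\{\sigma,N^{-t}\}$. The noise level need not be altered if $N\ge C(\delta^{-1}+\log(1/\sigma))^\kappa$. Thus the error of the forward model may be far larger than the noise without harming the posterior. The constants $C,\kappa$ do not depend on $K$ or on the sensors. The data are not assumed to come from a true permeability. We also bound the relative error in the probability of any event $\{\cG(u)\in E\}$ with $E\subset\cY_\delta$, however unlikely.

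The proof uses three properties of Darcy flow.
\begin{itemize}
\item[a)] All derivatives of $u\mapsto p$ grow only \emph{polynomially} in the H\"older norm of $u$, although the contrast of $\e^u$ grows exponentially. The corresponding Lipschitz bound in \cite{DS11} is exponential.
\item[b)] The substitution $p\to\Theta(p)$, $\e^u\to\e^u/\Theta'(p)$ leaves the velocity unchanged. This gives an explicit right inverse of $D\cG(u)$ whenever the readings are distinct. It replaces unique continuation, which can fail for elliptic equations with H\"older coefficients in three dimensions \cite{Mi74}.
\item[c)] Every $y\in\cY_\delta$ is matched exactly by a log permeability of polynomial size.
\end{itemize}

Small noise has been studied from other directions. Schillings, Sprungk and Wacker \cite{SSW20} obtain noise-robust integration methods when the parameter is finite dimensional and the posterior concentrates at a point. Cockayne, Oates, Sullivan and Girolami \cite{COSG19} obtain rates for exact conditioning by \emph{assuming} that the conditional measures depend regularly on the data. Chen, Hosseini, Owhadi and Stuart \cite{CHOS25} prove qualitative convergence, as the noise vanishes, for Gaussian measures under nonlinear observations. In the theory of posterior contraction \cite{GN20,GS26}, polynomial growth of the forward constants is secured by replacing the exponential with a tamer link function. For expectations under the \emph{prior}, the doubling of the weak rate is due to Charrier \cite{Ch12}; see also \cite{CD13}. We know of no earlier stability or truncation bound for the log-normal Darcy posterior which is uniform down to exact data.

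Several of our tools are borrowed. Conditioning by Gaussian integration by parts comes from Malliavin calculus \cite{AM88,Nu06}. Adding a small noise to a discretized model before comparing densities is a device of Bally and Talay \cite{BT96}. The substitution in b) is known as a source of non-uniqueness in current density imaging \cite{KKSY02,NTV16}. The estimate behind a) is a continuum form of the fact that a unit current in a network carries at most one unit through any edge \cite{LP16}.

Section \ref{sec:general} treats a general observation operator with the properties a)--c). Section \ref{sec:estimates} verifies them for \eqref{eq:pde}, using an elliptic estimate proved in Appendix \ref{app}. Section \ref{sec:post} draws the conclusions for the posterior, and Section \ref{sec:conclu} records what remains open.

\section{Bayesian inverse problems for functions with vanishing noise}\label{sec:general}

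We identify a function on $D$ with its extension to $\TT^d=(\R/2\mathbb Z)^d$ which is even in each variable. Fix $0<t<s-d/2$, then $\beta\in(0,1)$ with $\beta+t\le s-d/2$, and then an even integer $q>d/\beta$. Let $X$ be the separable Banach space of such functions with
\[
\|u\|:=\|(I-\Delta)^{\beta/2}u\|_{L^q(\TT^d)}<\infty.
\]
It embeds in $C^\theta$ with $\theta=\beta-d/q$, and $\|u\|^q$ is a continuous polynomial on $X$. The distance $W_1$ is taken with respect to this norm. We write $H$ for the Cameron--Martin space of $\mu_0$.

Let $W^N=\mathrm{span}\{\varphi_k:\max_ik_i\le N\}$, let $P^N$ be the $L^2$ projection onto $W^N$, and put $P^\bot=I-P^N$. By the theorems of M.~Riesz and Jackson \cite{Zy88}, the $P^N$ are uniformly bounded on $X$, they converge strongly to $I$, and
\begin{equation}\label{eq:jackson}
\|P^\bot u\|\le CN^{\beta-1}\|u\|_{W^{1,q}}.
\end{equation}
Under $\mu_0$ the variance of $(I-\Delta)^{\beta/2}P^\bot u(x)$ is at most $C\sum_{|k|>N}|k|^{2\beta-2s}\le CN^{-2t}$. Taking $q$-th moments, we find that $\mu_0(X)=1$ and
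\begin{equation}\label{eq:tail}
\int\|P^\bot u\|^2\,\mu_0(\ud u)\le CN^{-2t}.
\end{equation}

For a map $G$ from $X$ to a Banach space, put $|G|_n(u)=\sum_{i\le n}\|D^iG(u)\|$. An \emph{observable} is a $C^2$ map $G:X\to S$, with $S$ a separable Banach space, such that $|G|_2(u)\le C_G(1+\|u\|)^{m_G}$.

Throughout, $\cP(z)$ stands for an expression $Cz^\kappa$, in which $C$ and $\kappa$ may change from one occurrence to the next. They may depend on $d,s,t,\beta,q$, on the constants in \eqref{eq:prior} and in Assumption \ref{asp}, on $C_G,m_G$, and on the order of a derivative or moment. They never depend on $K,B,y,\sigma,N$ or $u$.

\subsection{Well-defined and well-posed problems}

In this section $\cG:X\to\R^K$ is any smooth map.

\begin{asp}\label{asp}
For some $B\ge2$ we have $K+|y|\le B$, and:
\begin{itemize}
\item[(i)] for each $n$ and all $u\in X$, $|\cG|_n(u)\le\cP(B+\|u\|)$;
\item[(ii)] if $|\cG(u)-y|\le1/B$, there are an integer $M$ and a linear map $Q:\R^K\to W^M$ such that
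\[
D\cG(u)Q=I,\qquad M+\|Q\|_{\R^K\to H}\le\cP(B+\|u\|);
\]
\item[(iii)] $y=\cG(u^\dagger)$ for some $u^\dagger\in X$ with $\|u^\dagger\|_{W^{1,q}}\le\cP(B)$.
\end{itemize}
\end{asp}

\begin{theorem}\label{t:well}
Let Assumption \ref{asp} hold, with the same constants, for all $y$ in a convex set $\mathcal O$. As $\sigma\to0$, the measure $\mu^{y,\sigma}$ converges in $W_1$ to a probability measure $\mu^{y,0}$ carried by $\{\cG=y\}$, and $Z(y,\sigma)\to Z(y,0)\in(0,\infty)$. For $y,y'\in\mathcal O$, $\sigma,\sigma'\in[0,1]$, every $m$ and every observable $G$,
\begin{align}
\bbE^{\mu^{y,\sigma}}\|u\|^m&\le\cP(B),\label{eq:w0}\\
W_1(\mu^{y,\sigma},\mu^{y',\sigma'})&\le\cP(B)\bigl(|y-y'|+|\sigma-\sigma'|\bigr),\label{eq:w1}\\
\|\bbE^{\mu^{y,\sigma}}G-\bbE^{\mu^{y',\sigma'}}G\|_S+\Bigl|\log\frac{Z(y,\sigma)}{Z(y',\sigma')}\Bigr|&\le\cP(B)\bigl(|y-y'|+|\sigma^2-\sigma'^2|\bigr).\label{eq:w2}
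\end{align}
If $\mathcal O$ is open, then $Z(\cdot,0)$ is smooth and is the density of $\cG(u)$ on $\mathcal O$ under $\mu_0$. Moreover $(\mu^{y,0})_{y\in\mathcal O}$ is the weakly continuous version of the conditional law of $u$ given $\cG(u)=y$.
\end{theorem}

\subsection{Approximation in a finite dimensional space}

For $\sigma>0$ define $\nu^{y,\sigma,N}$ and $Z^N(y,\sigma)$ by \eqref{eq:post}, with $\mu_0$ replaced by the law of $P^Nu$. The measure $\nu^{y,\sigma,N}$ lives on $W^N$.

\begin{theorem}\label{t:trunc}
Let Assumption \ref{asp} hold and let $G$ be an observable. There are $C,\kappa$ such that
\begin{equation}\label{eq:trunc}
\|\bbE^{\mu^{y,\sigma}}G-\bbE^{\nu^{y,\hat\sigma,N}}G\|_S+\Bigl|\log\frac{Z(y,\sigma)}{Z^N(y,\hat\sigma)}\Bigr|\le CB^\kappa N^{-2t}
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(a)] $0<\sigma\le1$, $\hat\sigma=\sigma$ and $N\ge C(B+\log(1/\sigma))^\kappa$;
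\item[(b)] $0\le\sigma\le1$, $\hat\sigma=\max\{\sigma,N^{-t}\}$ and $N\ge CB^\kappa$.
\end{itemize}
\end{theorem}

\subsection{Proofs}\label{ssec:proofs}

We treat the full and truncated priors together. For $\tau\in[0,1]$ let $\pi=\pi_\tau$ be the law of $P^Nu+\sqrt\tau P^\bot u$ under $\mu_0$. We allow $N=\infty$, meaning $\pi=\mu_0$. For $0<\sigma\le1$ put
\[
I[F]=\int F(u)\,\rho_\sigma(y-\cG(u))\,\pi(\ud u),\qquad Z=I[1],\qquad\la F\ra=I[F]/Z.
\]
Uniformly in $N$ and $\tau$, for $r>0$ and $0<\epsilon\le1$,
\begin{equation}\label{eq:gauss}
\pi(\|u\|>r)\le C\e^{-cr^2},\qquad\pi(\|u\|\le\epsilon)\ge\e^{-\cP(1/\epsilon)}.
\end{equation}
Since the $P^N$ are uniformly bounded, it suffices to check this for $\mu_0$. The first bound is Fernique's theorem \cite{Bo98}. For the second, \eqref{eq:tail} gives $n\le\cP(1/\epsilon)$ such that $\|u-P^nu\|\le\epsilon/2$ with probability at least $1/2$. Independently, each of the $(n+1)^d$ remaining $\xi_k$ may be required to satisfy $|\xi_k|\le\epsilon/(Cn^{d+1})$, which forces $\|P^nu\|\le\epsilon/2$.

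\begin{lemma}\label{l:evidence}
Under Assumption \ref{asp}, if $N\ge\cP(B)$ then $Z\ge\e^{-\cP(B)}$ for all $0<\sigma\le1$.
\end{lemma}

\begin{proof}
Take $Q$ and $M$ from (ii) at $u^\dagger$. By (i) there are numbers $r,\epsilon\in(0,1]$, both at least $1/\cP(B)$, such that
\[
|\cG(v)-y|\le r/4,\qquad\|D\cG(v+Q\zeta)Q-I\|\le1/2
\]
whenever $\|v-u^\dagger\|\le2\epsilon$ and $|\zeta|\le r$. By \eqref{eq:jackson} we may enlarge $M$, keeping $M\le\cP(B)$, so that $\|P^Mu^\dagger-u^\dagger\|\le\epsilon$. We require $N\ge M$. Put $h_\zeta=P^Mu^\dagger+Q\zeta\in W^M$.

Let $\|u\|\le\epsilon$ and $g(\zeta)=\cG(u+h_\zeta)-y$. The map $\zeta\mapsto\zeta-g(\zeta)$ is a contraction of the ball $|\zeta|\le r/2$, so $g$ has a zero $\zeta_*$ in that ball. We have $|g|\le\sigma$ on the ball $|\zeta-\zeta_*|\le\sigma r/2$, which fills a fraction $(\sigma/2)^K$ of the ball $|\zeta|\le r$. Hence the average of $\rho_\sigma(g(\zeta))$ over $|\zeta|\le r$ is at least $c^K$, whatever the value of $\sigma$.

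For each $\zeta$ the Cameron--Martin formula gives
\[
Z=\int\rho_\sigma\bigl(y-\cG(u+h_\zeta)\bigr)\exp\Bigl(-(P^Mu,h_\zeta)_H-\tfrac12\|h_\zeta\|_H^2\Bigr)\pi(\ud u).
\]
The exponent is at least $-\cP(B)$ when $\|u\|\le\epsilon$, because $\|h\|_H\le CM^s\|h\|_{L^2}$ on $W^M$. Restrict the integral to this ball, average over $\zeta$, and use \eqref{eq:gauss}.
\end{proof}

Next we remove derivatives from $\rho_\sigma$, since each of them would cost a factor $1/\sigma$. Define
\[
\gamma(u)=\int D\cG(u)v\otimes D\cG(u)v\;\pi(\ud v),\qquad\Sigma(u)=(\gamma(u)+\sigma^2I)^{-1},
\]
and put $\Lambda(u)=B+\|u\|+\|\Sigma(u)\|$. Let $\ell_j(u)\in X^*$ be given by $\ell_j(u)[v]=(\Sigma(u)D\cG(u)v)_j$. Set
\[
L_jF(u)=\int D\bigl(F\,\ell_j[v]\bigr)(u)[v]\,\pi(\ud v)-F(u)\,\ell_j(u)[u]-F(u)\bigl(\Sigma(u)(y-\cG(u))\bigr)_j,
\]
where the derivative is taken in $u$ with $v$ fixed. Finally set $L_{ij}F=L_iL_jF-\Sigma_{ij}F$.

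\begin{lemma}\label{l:ibp}
Let Assumption \ref{asp}(i) hold. Suppose that $F$ is $C^1$ in \eqref{eq:ibp1} and \eqref{eq:ibp3} and $C^2$ in \eqref{eq:ibp2}, and that these derivatives grow polynomially. With $\eta(u)=(y-\cG(u))/\sigma$,
\begin{align}
\int F\,(\partial_j\rho_\sigma)(y-\cG)\,\ud\pi&=I[L_jF],\label{eq:ibp1}\\
\int F\,(\partial_i\partial_j\rho_\sigma)(y-\cG)\,\ud\pi&=I[L_{ij}F],\label{eq:ibp2}\\
\sigma\int F\,(\partial_j^2\rho_\sigma)(y-\cG)\,\ud\pi&=-I[\eta_jL_jF+\sigma\Sigma_{jj}F].\label{eq:ibp3}
\end{align}
Moreover $|L_jF|\le\cP(\Lambda)|F|_1$ and $|L_{ij}F|\le\cP(\Lambda)|F|_2$.
\end{lemma}

\begin{proof}
If $\Psi:X\to X^*$ is $C^1$ and $|\Psi|_1$ grows polynomially, then
\[
\int\Psi(u)[u]\,\pi(\ud u)=\iint D(\Psi[v])(u)[v]\,\pi(\ud v)\pi(\ud u).
\]
This is Gaussian integration by parts on $W^n$, followed by dominated convergence as $n\to\infty$. Apply it to $\Psi=F\rho_\sigma(y-\cG)\ell_j$, which is admissible because $\|\Sigma\|\le\sigma^{-2}$. The term in which the derivative falls on $\rho_\sigma$ is
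\[
-F\,(\Sigma\gamma\nabla\rho_\sigma)_j=-F\,\partial_j\rho_\sigma+\sigma^2F\,(\Sigma\nabla\rho_\sigma)_j.
\]
Since $\sigma^2\nabla\rho_\sigma(z)=-z\rho_\sigma(z)$, we obtain \eqref{eq:ibp1}.

Differentiate \eqref{eq:ibp1} in $y_i$, noting that $\partial_{y_i}L_jF=-\Sigma_{ij}F$. The remaining derivative of $\rho_\sigma$ can be treated by \eqref{eq:ibp1}, which gives \eqref{eq:ibp2}. It can also be treated by $\sigma\partial_j\rho_\sigma=-\eta_j\rho_\sigma$, which gives \eqref{eq:ibp3}. The bounds follow from (i), from $D\Sigma=-\Sigma(D\gamma)\Sigma$, and from $K+|y|\le B$.
\end{proof}

We shall use the following rule repeatedly. If a parameter derivative satisfies $\partial I[F]=I[\mathcal LF]$ for $F$ and for the constant $1$, then
\begin{equation}\label{eq:quot}
\partial\log Z=\la\mathcal L1\ra,\qquad\partial\la F\ra=\la\mathcal LF\ra-\la F\ra\la\mathcal L1\ra.
\end{equation}
For $\partial_{y_j}$ we may take $\mathcal L=L_j$. For $\partial_\sigma$ we may take $\mathcal L=\sigma\sum_jL_{jj}$, because $\partial_\sigma\rho_\sigma=\sigma\Delta\rho_\sigma$.

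\begin{lemma}\label{l:moments}
Let Assumption \ref{asp} hold, fix $m$, and put $b=\log(1/\sigma)$. If $N\ge\cP(B+b)$, and in particular if $N=\infty$, then $\la\Lambda^m\ra\le\cP(B)$.
\end{lemma}

\begin{proof}
\emph{Step 1.} By Lemma \ref{l:evidence}, the density of $\la\cdot\ra$ with respect to $\pi$ is at most $\e^A$, where $A=\cP(B)+Kb$. By \eqref{eq:gauss}, the posterior probability of $\{\|u\|>r\}$ is therefore at most $\min\{1,C\e^{A-cr^2}\}$. Hence, for each $n$,
\begin{equation}\label{eq:crude}
\la\|u\|^n\ra\le\cP(B+b).
\end{equation}

\emph{Step 2.} We claim that for each $n$ there is an $n'$ such that
\begin{equation}\label{eq:Sigma}
\la\|\Sigma\|^n\ra\le\cP(B)\,\la(1+\|u\|)^{n'}\ra.
\end{equation}
Write the bound in (ii) as $C_0(B+\|u\|)^{\kappa_0}$, and let
\[
\Omega_1=\{|\cG(u)-y|>1/B\},\qquad\Omega_2=\{C_0(B+\|u\|)^{\kappa_0}>N\}.
\]
Outside these sets we have a right inverse $Q$ with range in $W^N$. The Cauchy--Schwarz inequality then gives, for $\zeta\ne0$,
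\[
\zeta\cdot\gamma\zeta\ge\sum_{\varphi_k\in W^N}\lambda_k(\zeta\cdot D\cG\,\varphi_k)^2\ge\frac{(\zeta\cdot D\cG\,Q\zeta)^2}{\|Q\zeta\|_H^2}\ge\frac{|\zeta|^2}{\cP(B+\|u\|)}.
\]
On $\Omega_1\cup\Omega_2$ we use $\|\Sigma\|\le\sigma^{-2}$. For $\Omega_1$,
\[
\sigma^{-2n}\la1_{\Omega_1}\ra\le\min\bigl\{\sigma^{-2n},\ \exp\bigl(2nb+A-1/(2B^2\sigma^2)\bigr)\bigr\}.
\]
The second entry is at most $1$ once $1/\sigma\ge\cP(B)$, and otherwise the first entry is at most $\cP(B)$. On $\Omega_2$ we have $\|u\|\ge cN^{1/\kappa_0}$ when $N\ge\cP(B)$. Thus
\[
\sigma^{-2n}\la1_{\Omega_2}\ra\le C\exp\bigl(2nb+A-cN^{2/\kappa_0}\bigr)\le C
\]
when $N\ge\cP(B+b)$. This proves \eqref{eq:Sigma}.

\emph{Step 3.} We remove the logarithm from \eqref{eq:crude}. The function $F=(1+\|u\|^q)^n$ is a polynomial on $X$. By Lemma \ref{l:ibp}, \eqref{eq:quot}, \eqref{eq:crude} and \eqref{eq:Sigma},
\[
|\partial_\sigma\la F\ra|\le\sigma\,\cP\bigl(B+\log(1/\sigma)\bigr).
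\]
The same bound holds at every noise level between $\sigma$ and $1$, because the condition on $N$ only weakens there. The right side has integral at most $\cP(B)$ over $(0,1)$, and $\la F\ra\le\cP(B)$ at $\sigma=1$ by \eqref{eq:crude}. So $\la F\ra\le\cP(B)$. A second use of \eqref{eq:Sigma} completes the proof. Only finitely many moments were needed for the given $m$, so one condition on $N$ suffices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:well}]
Take $\pi=\mu_0$ and, at first, $\sigma>0$. Lemma \ref{l:moments} gives \eqref{eq:w0}. Let $F$ be the composition of $G$ with a unit vector of $S^*$. Lemmas \ref{l:ibp} and \ref{l:moments} and \eqref{eq:quot} give
\[
|\nabla_y\la F\ra|+|\nabla_y\log Z|\le\cP(B),\qquad|\partial_\sigma\la F\ra|+|\partial_\sigma\log Z|\le\sigma\cP(B).
\]
Integrating along segments proves \eqref{eq:w2}. Since $Z(y,\sigma)\le1$ for $\sigma\ge1$, it also follows that $Z(y,\sigma)\le\e^{\cP(B)}$ for all $\sigma>0$.

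For \eqref{eq:w1} we may use only one derivative of $F$. Observe that
\[
\la\e^{|\eta|^2/4}\ra=2^{K/2}Z(y,\sqrt2\sigma)/Z(y,\sigma)\le\e^{\cP(B)},
\]
so $\la|\eta|^2\ra\le\cP(B)$ by Jensen's inequality. Let $F$ be $C^1$, with $|F|_1\le C(1+\|u\|)$. Then \eqref{eq:ibp1}, \eqref{eq:ibp3} and the Cauchy--Schwarz inequality give
\[
|\nabla_y\la F\ra|+|\partial_\sigma\la F\ra|\le\cP(B).
\]
Any $1$-Lipschitz $F$ with $F(0)=0$ is a pointwise limit of such functions, with a common $C$: mollify $F\circ P^n$ on $W^n$. Kantorovich duality now gives \eqref{eq:w1}.

The metric $W_1$ is complete, so $\mu^{y,0}$ exists. By \eqref{eq:w0}, expectations of continuous functions of polynomial growth converge, and all the bounds extend to $\sigma=0$. For each $\epsilon>0$ the open set $\{|\cG-y|>\epsilon\}$ has posterior probability at most $Z^{-1}\sigma^{-K}\e^{-\epsilon^2/2\sigma^2}$, which tends to zero. Hence $\mu^{y,0}$ is carried by $\{\cG=y\}$.

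Let $\mathcal O$ be open. For $F$ bounded and continuous and $\psi\in C_c(\mathcal O)$,
\[
\int\psi(y)Z(y,\sigma)\,\bbE^{\mu^{y,\sigma}}F\,\ud y=\int F\,(\psi*\rho_\sigma)(\cG)\,\ud\mu_0.
\]
Letting $\sigma\to0$ identifies the density and the conditional law. Finally, each $y$-derivative of $Z$ has the form $I[F_n]$, where $F_0=1$ and $F_{n+1}=L_jF_n+\partial_{y_j}F_n$ for some $j$. By induction $F_n$ and its derivatives are bounded by $\cP(\Lambda)$. So every derivative of $Z(\cdot,\sigma)$ is bounded uniformly in $\sigma$, and $Z(\cdot,0)$ is smooth.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:trunc}]
Again let $F$ be the composition of $G$ with a unit vector of $S^*$. Let $\mu_0^\bot$ be the law of $P^\bot u$, and put $\Psi=F\rho_\sigma(y-\cG)$. Integration by parts in the discarded modes gives, for $0<\tau<1$,
\[
\partial_\tau I[F]=\frac12\iint D^2\Psi(u)[v,v]\,\pi_\tau(\ud u)\,\mu_0^\bot(\ud v).
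\]
Here
\begin{align*}
D^2\Psi[v,v]={}&\rho_\sigma\,D^2F[v,v]-\sum_j\partial_j\rho_\sigma\,\bigl(2DF[v]\,D\cG_j[v]+F\,D^2\cG_j[v,v]\bigr)\\
&+\sum_{i,j}\partial_i\partial_j\rho_\sigma\;F\,D\cG_i[v]\,D\cG_j[v].
\end{align*}
For fixed $v$, apply \eqref{eq:ibp1} to the first sum and \eqref{eq:ibp2} to the second. No more than two derivatives fall on $F$, and each resulting term is quadratic in $v$. By \eqref{eq:tail},
\[
|\partial_\tau I[F]|\le I\bigl[\cP(\Lambda)|F|_2\bigr]\,N^{-2t}.
\]
In case (a), Lemma \ref{l:moments} holds for every $\tau$. Therefore $|\partial_\tau\la F\ra|+|\partial_\tau\log Z|\le\cP(B)N^{-2t}$, and integration over $\tau\in[0,1]$ gives \eqref{eq:trunc}.

In case (b) we have $\log(1/\hat\sigma)\le t\log N$, so (a) applies at the level $\hat\sigma$ once $N\ge\cP(B)$. Since $\hat\sigma^2-\sigma^2\le N^{-2t}$, the result follows from \eqref{eq:w2} with $\mathcal O=\{y\}$.
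\end{proof}

\section{Estimates on the observation operator}\label{sec:estimates}

We return to \eqref{eq:pde}. The three propositions below correspond to the three parts of Assumption \ref{asp}. Their constants depend only on $d,s,\beta,q$, the constants in \eqref{eq:prior}, and the order of differentiation.

\begin{proposition}\label{p:deriv}
The map $u\mapsto p$ is real analytic from $X$ to $C^{1}(\overline D)$, and for each $n$
\[
|p|_n(u)\le\cP(1+\|u\|),\qquad\|Dp(u)h\|_{L^\infty}\le\cP(1+\|u\|)\,\|h\|_{L^\infty}.
\]
\end{proposition}

\begin{proposition}\label{p:inverse}
If $\cG(u)\in\cY_{\delta/2}$, there are $M$ and a linear map $Q:\R^K\to W^M$ such that $D\cG(u)Q=I$ and $M+\|Q\|_{\R^K\to H}\le\cP(\delta^{-1}+\|u\|)$.
\end{proposition}

\begin{proposition}\label{p:attain}
If the sensors are $\delta$-separated and $y\in\cY_\delta$, there is a $u^\dagger$ with $\cG(u^\dagger)=y$ and $\|u^\dagger\|_{W^{1,\infty}}\le\cP(1/\delta)$.
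\end{proposition}

If $y\in\cY_\delta$ then $K\le1/\delta$, and every vector within $\delta/4$ of $y$ lies in $\cY_{\delta/2}$. The propositions therefore give the following.

\begin{corollary}\label{c:asp}
For $\delta$-separated sensors and $y\in\cY_\delta$, Assumption \ref{asp} holds with $B=4/\delta$, and with constants independent of $\delta$, $K$, $y$ and the sensors.
\end{corollary}

\subsection{Polynomial bounds on the derivatives}

For a vector field $F$ on $\TT^d$, let $w$ be the periodic mean-zero solution of
\begin{equation}\label{eq:T}
-\nabla\cdot(\e^u\nabla w)=\nabla\cdot(\e^uF),
\end{equation}
and write $T_uF=\nabla w$. By Theorem \ref{t:elliptic}, the norm of $T_u$ on $C^\theta$ is at most $\cP(1+\|u\|)$.

\begin{proof}[Proof of Proposition \ref{p:deriv}]
Solve \eqref{eq:T} with $F=e_1$, the first coordinate vector. By uniqueness, $w$ is odd in $x^1$ and even in the other variables. So $p=x^1+w$ solves \eqref{eq:pde}, and
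\[
E(u):=\nabla p=e_1+T_ue_1,\qquad\|E(u)\|_{C^\theta}\le\cP(1+\|u\|).
\]
Subtracting the equations for $u$ and $u+h$ gives
\begin{equation}\label{eq:resolvent}
E(u+h)=E(u)+T_u\bigl((\e^h-1)E(u+h)\bigr).
\end{equation}
Since $C^\theta$ is a Banach algebra, \eqref{eq:resolvent} is solved by a Neumann series for all complex $h$ with $\|h\|\le1/\cP(1+\|u\|)$. The sum is holomorphic in $h$ and has norm at most $2\|E(u)\|_{C^\theta}$. Cauchy's estimates bound the derivatives of $E$. They also bound those of $p$, which is the integral of $\partial_1p$ from the face $x^1=0$.

By \eqref{eq:resolvent}, $Dp(u)h$ is the solution of \eqref{eq:T} with $F=h\nabla p$; it has mean zero because it is odd in $x^1$. The last assertion follows from the first estimate of Theorem \ref{t:elliptic}.
\end{proof}

\subsection{A right inverse of the derivative}

The function $w=Dp(u)h$ is the unique element of $H^1(D)$ which vanishes on the faces $x^1=0,1$ and satisfies
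\[
\int_D\e^u(\nabla w+h\nabla p)\cdot\nabla v\,\ud x=0
\]
for all $v\in H^1(D)$ vanishing on these faces. If $\Theta$ is smooth and $\Theta(0)=\Theta(1)=0$, then $w=\Theta(p)$ and $h=-\Theta'(p)$ make the integrand vanish identically. Hence
\begin{equation}\label{eq:sym}
Dp(u)\bigl[-\Theta'(p)\bigr]=\Theta(p).
\end{equation}

\begin{proof}[Proof of Proposition \ref{p:inverse}]
Fix $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$. For $\zeta\in\R^K$ put
\begin{equation}\label{eq:Theta}
\Theta_\zeta(z)=\sum_{j=1}^K\zeta_j\,\chi\bigl(4(z-\cG_j(u))/\delta\bigr),\qquad h_\zeta=-\Theta_\zeta'(p).
\end{equation}
The summands have disjoint supports, which avoid $0$ and $1$. By \eqref{eq:sym}, $D\cG(u)h_\zeta=\zeta$. By Proposition \ref{p:deriv}, $\|h_\zeta\|_{W^{1,\infty}}\le\cP(\delta^{-1}+\|u\|)|\zeta|$.

In general $h_\zeta$ is too rough to lie in $H$, so we smooth it. Let $Q_0\zeta\in W^M$ be its product Fej\'er mean of order $M$. Then
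\[
\|Q_0\zeta-h_\zeta\|_{L^\infty}\le CM^{-1/2}\|h_\zeta\|_{W^{1,\infty}},\qquad\|Q_0\zeta\|_H\le CM^s\|h_\zeta\|_{L^\infty}.
\]
Using Proposition \ref{p:deriv} and $K\le2/\delta$, we obtain $\|D\cG(u)Q_0-I\|\le1/2$ for some $M\le\cP(\delta^{-1}+\|u\|)$. Take $Q=Q_0(D\cG(u)Q_0)^{-1}$.
\end{proof}

\subsection{Matching the data}

We run a thin conducting channel through each sensor, and place resistances in it so as to produce approximately the required reading. A reparametrization of the pressure then makes the match exact.

\begin{proof}[Proof of Proposition \ref{p:attain}]
\emph{The channels.} Consider the lines through the sensors with direction $e_1+\epsilon e_2$, where $0\le\epsilon\le\delta/4$. For $z=x_i-x_j$, the offset of the two lines in a plane $x^1=\mathrm{const}$ is $|z'-\epsilon z^1e_2|$. If $|z^1|\le\delta/2$, this is at least $\delta/2$. Otherwise it is at most $\delta^4/10$ only for $\epsilon$ in an interval of length at most $2\delta^3/5$. There are at most $\delta^{-2}/2$ pairs, so for some $\epsilon$ all offsets exceed $\delta^4/10$.

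Let $\mathbf n$ be the corresponding unit direction, and let $r=\delta^4/100$. Within $0\le x^1\le1$, the tubes of radius $3r$ about the lines are disjoint and avoid the no-flow faces. Put $z_j(x)=\mathbf n\cdot(x-x_j)$. In the $j$-th tube, $z_j\le-\delta/2$ on the face $x^1=0$ and $z_j\ge\delta/2$ on the face $x^1=1$.

Choose smooth nondecreasing functions $\psi_j$ which equal $0$ on $(-\infty,-\delta/2]$, $y_j$ on $[-\delta/4,\delta/4]$ and $1$ on $[\delta/2,\infty)$, and which satisfy $|\psi_j^{(n)}|\le C_n\delta^{-n}$. Let $0\le\chi_j\le1$ be a smooth function of the distance to the $j$-th line, equal to $1$ up to distance $r$ and to $0$ beyond $2r$, with $|\nabla\chi_j|\le C/r$. For $0<\alpha<1$ define
\[
a=\alpha+\sum_j\frac{\chi_j}{\psi_j'(z_j)+\alpha},\qquad J=\sum_j\chi_j\,\mathbf n.
\]
The field $J$ is divergence free and vanishes on the no-flow faces. Let $\hat p$ equal $\psi_j(z_j)$ within distance $2r$ of the $j$-th line and $x^1$ outside the tubes, with a cutoff interpolating in between. Then $\hat p$ has the required Dirichlet values, and $|\nabla\hat p|\le C/r$.

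\emph{An approximate match.} Let $p$ be the pressure for $u=\log a$, and put $v=p-\hat p$. We have
\[
a\nabla\hat p-J=\alpha\nabla\hat p-\alpha(a-\alpha)\mathbf n,\qquad\alpha\le a\le2/\alpha.
\]
Both $a\nabla p$ and $J$ are orthogonal to $\nabla v$ in $L^2(D)$. Therefore
\[
\int_Da|\nabla v|^2\le\int_Da^{-1}|a\nabla\hat p-J|^2\le C\alpha r^{-2}.
\]
Within distance $r$ of the $j$-th line, $a\ge c\delta$. Integrating in the direction $\mathbf n$ from the face $x^1=0$, where $v=0$, gives
\[
\int_{B(x_j,r)}v^2\le C\alpha r^{-2}\delta^{-1}.
\]
On this ball $a$ is constant and $\hat p=y_j$, so $v$ is harmonic. By the mean value property,
\[
|p(x_j)-y_j|^2\le C\alpha r^{-2-d}\delta^{-1}.
\]
Taking $\alpha$ to be a small constant times $\delta^3r^{2+d}$, we get $|p(x_j)-y_j|\le c_1\delta$ for any prescribed constant $c_1>0$. Also $\|u\|_{W^{1,\infty}}\le\cP(1/\delta)$.

\emph{An exact match.} Let $\Theta(z)=z+\Theta_\zeta(z)$, with $\Theta_\zeta$ as in \eqref{eq:Theta} and $\zeta=y-\cG(u)$. For $c_1$ small, $\cG(u)\in\cY_{\delta/2}$ and $|\Theta'-1|\le1/2$. Moreover $\Theta$ fixes $0$ and $1$. Put $u^\dagger=u-\log\Theta'(p)$. Then $\e^{u^\dagger}\nabla\Theta(p)=\e^u\nabla p$, so the pressure for $u^\dagger$ is $\Theta(p)$, and $\cG(u^\dagger)=y$. The bound on $u^\dagger$ follows from Proposition \ref{p:deriv}.
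\end{proof}

\section{Properties of the posterior measure for the elliptic inverse problem}\label{sec:post}

In the first two subsections $p$ solves \eqref{eq:pde}, the prior is \eqref{eq:prior}, and $0<t<s-d/2$. The constants $C,\kappa$ depend only on $d$, the prior, $t$, the choice of $X$, and the bounds $C_G,m_G$ of the observable.

\subsection{Well-posedness of the posterior measure}

\begin{theorem}\label{t:main1}
Let $x_1,\dots,x_K$ be distinct points of $D$, and let $\cY=\bigcup_{\delta>0}\cY_\delta$.
\begin{itemize}
\item[i)] Under the prior, $\cG(u)\in\cY$ almost surely, and $\cG(u)$ has a smooth, strictly positive density on $\cY$. For every $y\in\cY$, the posterior $\mu^{y,\sigma}$ converges in $W_1$ as $\sigma\to0$ to a measure $\mu^{y,0}$ carried by $\{\cG=y\}$. This family is the continuous version of the conditional law of $u$ given $\cG(u)=y$.
\item[ii)] If the sensors are $\delta$-separated, $y,y'\in\cY_\delta$ and $\sigma,\sigma'\in[0,1]$, then for every observable $G$
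\begin{align*}
W_1(\mu^{y,\sigma},\mu^{y',\sigma'})&\le C\delta^{-\kappa}\bigl(|y-y'|+|\sigma-\sigma'|\bigr),\\
\|\bbE^{\mu^{y,\sigma}}G-\bbE^{\mu^{y',\sigma'}}G\|_S&\le C\delta^{-\kappa}\bigl(|y-y'|+|\sigma^2-\sigma'^2|\bigr).
\end{align*}
\end{itemize}
\end{theorem}

\begin{proof}
The points of $\cY_\delta$ whose entries are in a given order form a convex set, and Theorem \ref{t:well} applies to it by Corollary \ref{c:asp}. This proves ii) when $y$ and $y'$ have the same order. Otherwise $|y-y'|\ge\delta$, and ii) follows from \eqref{eq:w0}. The interiors of these convex sets cover $\cY$ as $\delta\to0$, so Theorem \ref{t:well} also gives i), apart from the claim that $\cG(u)\in\cY$ almost surely.

By the maximum principle $\cG(u)\in[0,1]^K$. It therefore suffices to show that the real analytic function
\[
\Pi(u)=\prod_j\cG_j(1-\cG_j)\prod_{i<j}(\cG_i-\cG_j)
\]
is almost surely nonzero. By Proposition \ref{p:attain} it has no zero in some ball of $X$, with centre $u_*$ and radius $2\epsilon$, say. For large $N$ we have $\|P^\bot u_*\|<\epsilon$. If also $\|P^\bot u\|<\epsilon$, then $\Pi$ is not identically zero on $P^\bot u+W^N$, and its zero set there is Lebesgue null. Hence $\mu_0(\Pi=0)\le\mu_0(\|P^\bot u\|\ge\epsilon)$, which tends to zero by \eqref{eq:tail}.
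\end{proof}

The Hellinger metric used in \cite{DS11} admits no such bound, because $\mu^{y,0}$ and $\mu^{y',0}$ are mutually singular for $y\ne y'$. Some power of $1/\delta$ is also unavoidable. If $|x_1-x_2|=\delta$, then $(p(x_1)-p(x_2))/\delta$ is an observable with bounds independent of $\delta$, and its mean under $\mu^{y,0}$ is $(y_1-y_2)/\delta$.

For random designs the constants are typically polynomial in $K$. Suppose that the true pressure is in $C^1(\overline D)$ and has no critical point in $\overline D$, and that the sensors are independent and uniform in $D$. The readings then have a bounded density. By a union bound, the sensors and the exact data are both $K^{-3}$-separated with probability $1-O(1/K)$.

\subsection{Weak approximation in a Fourier basis}

\begin{theorem}\label{t:main2}
Let the sensors be $\delta$-separated and let $y\in\cY_\delta$. Assume one of the following:
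\begin{itemize}
\item[(a)] $0<\sigma\le1$, $\hat\sigma=\sigma$ and $N\ge C(\delta^{-1}+\log(1/\sigma))^\kappa$;
\item[(b)] $0\le\sigma\le1$, $\hat\sigma=\max\{\sigma,N^{-t}\}$ and $N\ge C\delta^{-\kappa}$.
\end{itemize}
Then \eqref{eq:trunc} holds for every observable, with right side $C\delta^{-\kappa}N^{-2t}$. In particular, writing $\mu=\mu^{y,\sigma}$ and $\nu^N=\nu^{y,\hat\sigma,N}$, the mean and the covariance function of the pressure satisfy
\[
\|\bbE^{\mu}p-\bbE^{\nu^N}p\|_{C^1(\overline D)}+\|\mathrm{Cov}^{\mu}p-\mathrm{Cov}^{\nu^N}p\|_{C^1(\overline D\times\overline D)}\le C\delta^{-\kappa}N^{-2t}.
\]
Furthermore, if $N\ge C\delta^{-\kappa}$ and $E\subset\cY_\delta$ is a Borel set of positive Lebesgue measure, then for independent $u\sim\mu_0$ and $\eta\sim\mathcal N(0,I)$,
\begin{equation}\label{eq:rare}
\Bigl|\log\frac{\bbP\bigl(\cG(P^Nu)+N^{-t}\eta\in E\bigr)}{\bbP\bigl(\cG(u)\in E\bigr)}\Bigr|\le C\delta^{-\kappa}N^{-2t}.
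\end{equation}
\end{theorem}

\begin{proof}
The first claim is Theorem \ref{t:trunc} combined with Corollary \ref{c:asp}. By Proposition \ref{p:deriv}, both $p$ and $p\otimes p$ are observables. The covariance is $\bbE(p\otimes p)-\bbE p\otimes\bbE p$, and $\|\bbE^\mu p\|_{C^1}\le\cP(1/\delta)$ by \eqref{eq:w0}. This gives the second claim. The two probabilities in \eqref{eq:rare} are the integrals over $E$ of $Z^N(y,N^{-t})$ and $Z(y,0)$. The ratio of these densities is controlled pointwise by case (b) with $\sigma=0$.
\end{proof}

The exponent $2t$ is twice that of \cite{DS11}, and it can be taken arbitrarily close to $2s-d$. No exponent above $2s-d$ is possible for the class of observables. Indeed, $\|P^\bot u\|_{L^2}^2$ is an observable with bounds independent of $N$, and it vanishes $\nu^N$-almost surely. Its mean under $\mu^{y,1}$ is at least $cN^{-(2s-d)}$, because $\mu^{y,1}$ has a density with respect to $\mu_0$ which is bounded below. We do not claim that the rate is sharp for the pressure itself.

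\subsection{Flow with sources}\label{ssec:source}

Now replace the first line of \eqref{eq:pde} by $-\nabla\cdot(\e^u\nabla p)=f$, with $f\in L^\infty(D)$. The pressure may then be exponentially large in $u$. We lose the polynomial constants, but not the uniformity in the noise. Put
\[
\omega(u)=\exp\bigl((1+\|u\|^q)^{1/q}\bigr),
\]
and allow observables with $|G|_2\le C_G\,\omega^{m_G}$. Let $\cY_f$ be the set of $y\in\cG(X)$ for which $0,y_1,\dots,y_K,1$ are distinct.

\begin{theorem}\label{t:source}
Let $x_1,\dots,x_K$ be distinct points of $D$ and let the prior be \eqref{eq:prior}. The set $\cY_f$ is open and contains $\cG(u)$ almost surely. On any ball $\mathcal O$ whose closure lies in $\cY_f$, the conclusions of Theorem \ref{t:well} and of case (b) of Theorem \ref{t:trunc} hold, with the powers of $B$ replaced by constants. These constants may depend on $\mathcal O$, $f$ and the sensors, but not on $\sigma$ or $N$. The observables include $p$ and $p\otimes p$.
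\end{theorem}

\begin{proof}
Extend $f$ to be odd in $x^1$ and even in the other variables, and write $f=\nabla\cdot g$ with $g=\nabla\Delta^{-1}f\in C^\theta$. Then $E(u)=e_1+T_u(e_1+\e^{-u}g)$. The identities \eqref{eq:resolvent} and \eqref{eq:sym} are unchanged. The proofs of Propositions \ref{p:deriv} and \ref{p:inverse} therefore give parts (i) and (ii) of Assumption \ref{asp} on $\mathcal O$, for a large fixed $B$, with $\omega(u)$ in place of $\|u\|$. In particular $D\cG(u)$ is onto whenever $\cG(u)\in\cY_f$, so $\cY_f$ is open.

As $c\to\infty$, the pressure for $u+c$ tends to the source-free pressure for $u$. So $\Pi$ is not identically zero, and $\cG(u)\in\cY_f$ almost surely, as in Theorem \ref{t:main1}.

The proof of Lemma \ref{l:evidence} applies at any $u^\dagger\in X$ with $\cG(u^\dagger)\in\cY_f$, using $P^Mu^\dagger\to u^\dagger$ in place of \eqref{eq:jackson}. It is valid for all $y$ in a neighbourhood of $\cG(u^\dagger)$. By compactness, $Z\ge c>0$ on $\mathcal O$ for large $N$. This was the only use of (iii).

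It remains to prove Lemma \ref{l:moments} with $\Lambda=\omega+\|\Sigma\|$, for large $N$ and $\sigma\ge N^{-t}$, and for $N=\infty$. In Step 1, H\"older's inequality and \eqref{eq:gauss} give, for each $n$,
\[
\la\omega^n\ra\le\Bigl(C\sigma^{-K}\int\omega^{nK}\,\ud\pi\Bigr)^{1/K}\le C\sigma^{-1}.
\]
In Step 2 the bound for $\Omega_1$ is unchanged. On $\Omega_2$ we now have $\|u\|\ge c\log N$, so
\[
\sigma^{-2n}\la1_{\Omega_2}\ra\le CN^{t(2n+K)}\e^{-c(\log N)^2}\le C.
\]
In Step 3 take $F=\omega^n$, for which $|F|_2\le CF$. By \eqref{eq:quot}, Step 2 and H\"older's inequality, $|\partial_\sigma\la F\ra|\le C\sigma\la\omega^{n'}\ra\le C$ for some $n'$. Integration from $\sigma=1$ gives the lemma. The proofs of Theorems \ref{t:well} and \ref{t:trunc}(b) use nothing further.
\end{proof}

\section{Conclusion}\label{sec:conclu}

For separated point observations of Darcy flow, the posterior remains well posed, and its Karhunen-Lo\`eve truncation remains accurate, as the noise is reduced to zero. In the latter statement the truncated model must keep a small noise level, which can be exponentially small in a power of $N$ in the source-free case. In that case the constants are polynomial in the separation, for every prior with $s>d/2$.

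Several questions are left open. Our argument does not cover tied readings $y_i=y_j$, where \eqref{eq:sym} cannot tell the two sensors apart. We have not optimized $\kappa$, and we do not know whether polynomial constants persist in the presence of sources. The noise was taken to be independent and of equal variance at all sensors. Finally, as in \cite{DS11}, we have not addressed the cost of computing expectations under the finite dimensional posterior.

\appendix
\section{An elliptic estimate with polynomial constants}\label{app}

The following bound involves only the H\"older seminorm of $\log a$. The ratio $\max a/\min a$ does not appear.

\begin{theorem}\label{t:elliptic}
Let $0<\theta<1$, $u\in C^\theta(\TT^d)$ and $R=1+[u]_{C^\theta}$. For $F\in C^\theta(\TT^d;\R^d)$, the mean-zero solution of \eqref{eq:T} satisfies
\[
\|w\|_{L^\infty}\le CR^{(d-1)/\theta}\|F\|_{L^\infty},\qquad\|\nabla w\|_{C^\theta}\le CR^{1+d/\theta}\|F\|_{C^\theta},
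\]
where $C=C(d,\theta)$.
\end{theorem}

We use two standard interior estimates \cite[Theorems 8.17 and 8.32, Corollary 8.36]{GT83}. Suppose that $\|\log b\|_{C^\theta(B_2)}\le C$, and that $v\in H^1(B_2)$ solves $-\nabla\cdot(b\nabla v)=\nabla\cdot V+\varrho$. Then
\begin{align}
\|v\|_{L^\infty(B_1)}&\le C\bigl(\|v\|_{L^2(B_2)}+\|V\|_{L^\infty}+\|\varrho\|_{L^\infty}\bigr),\label{eq:moser}\\
\|v\|_{C^{1,\theta}(B_1)}&\le C\bigl(\|v\|_{L^2(B_2)}+\|V\|_{C^\theta}+\|\varrho\|_{L^\infty}\bigr).\label{eq:schauder}
\end{align}

\begin{proof}
Put $a=\e^u$ and $r=R^{-1/\theta}/4$. After dividing by $a(z)$ and rescaling, \eqref{eq:moser} and \eqref{eq:schauder} apply on every ball $B(z,2r)$, with constants depending only on $d$ and $\theta$.

\emph{The current of a dipole.} Let $\varrho$ have mean zero, with $\|\varrho\|_{L^1}\le2$ and $\|\varrho\|_{L^\infty}\le Cr^{-d}$. Let $g$ be a periodic solution of $-\nabla\cdot(a\nabla g)=\varrho$. It is continuous, so
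\[
\mathcal J=\sup_z\;a(z)\,r^{d-2}\osc_{B(z,r)}g
\]
is finite. We show that $\mathcal J\le C$.

Fix $z$, and let $m_-$ and $m_+$ be the infimum and supremum of $g$ on $B(z,2r)$. Any point of this ball lies, together with $z$, in the ball of radius $r$ about their midpoint. Since $a$ varies by a bounded factor on $B(z,2r)$, it follows that $a(z)r^{d-2}(m_+-m_-)\le C\mathcal J$. Test the equation for $g$ with $\min\{\max\{g,m_-\},m_+\}-m_-$. This gives
\[
\int_{B(z,2r)}a|\nabla g|^2\le2(m_+-m_-),
\]
and therefore
\begin{equation}\label{eq:cell}
a(z)^2r^{d-2}\int_{B(z,2r)}|\nabla g|^2\le C\mathcal J.
\end{equation}
On the other hand, \eqref{eq:moser} and the Poincar\'e inequality give
\[
\osc_{B(z,r)}g\le C\Bigl(r^{2-d}\int_{B(z,2r)}|\nabla g|^2\Bigr)^{1/2}+\frac{Cr^{2-d}}{a(z)}.
\]
Multiply by $a(z)r^{d-2}$, use \eqref{eq:cell}, and take the supremum over $z$. We obtain $\mathcal J\le C\sqrt{\mathcal J}+C$, so that $\mathcal J\le C$.

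Now \eqref{eq:cell} and the Cauchy--Schwarz inequality give $\int_{B(z,2r)}a|\nabla g|\le Cr$. Covering the torus by $Cr^{-d}$ such balls, we conclude that
\begin{equation}\label{eq:current}
\int_{\TT^d}a|\nabla g|\le Cr^{1-d}.
\end{equation}

\emph{Duality.} Given $U=B(z,2r)$, take $\varrho$ to be $|U|^{-1}1_U\,\mathrm{sign}(w)$ minus its mean. Since $w$ has mean zero, \eqref{eq:current} yields
\[
\frac1{|U|}\int_U|w|=\int\varrho w=\int a\nabla g\cdot\nabla w=-\int aF\cdot\nabla g\le Cr^{1-d}\|F\|_{L^\infty}.
\]
Apply \eqref{eq:moser} to $w$, use $w^2\le\|w\|_{L^\infty}|w|$, and take the supremum over $z$. The result is
\[
\|w\|_{L^\infty}\le C\bigl(\|w\|_{L^\infty}\,r^{1-d}\|F\|_{L^\infty}\bigr)^{1/2}+Cr\|F\|_{L^\infty}.
\]
Hence $\|w\|_{L^\infty}\le Cr^{1-d}\|F\|_{L^\infty}$, which is the first estimate. Finally, \eqref{eq:schauder} on each ball gives
\[
\|\nabla w\|_{C^\theta}\le Cr^{-1-\theta}\bigl(\|w\|_{L^\infty}+r\|F\|_{C^\theta}\bigr)\le Cr^{-d-\theta}\|F\|_{C^\theta},
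\]
which is the second.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AM88} Airault H. and Malliavin P. 1988, Int\'egration g\'eom\'etrique sur l'espace de Wiener. \emph{Bull. Sci. Math.} \textbf{112}, 3--52.

\bibitem{BT96} Bally V. and Talay D. 1996, The law of the Euler scheme for stochastic differential equations II: convergence rate of the density. \emph{Monte Carlo Methods Appl.} \textbf{2}, 93--128.

\bibitem{Bo98} Bogachev V. I. 1998, \emph{Gaussian Measures}. American Mathematical Society.

\bibitem{Ch12} Charrier J. 2012, Strong and weak error estimates for elliptic partial differential equations with random coefficients. \emph{SIAM J. Numer. Anal.} \textbf{50}, 216--246.

\bibitem{CD13} Charrier J. and Debussche A. 2013, Weak truncation error estimates for elliptic PDEs with lognormal coefficients. \emph{Stoch. PDE Anal. Comput.} \textbf{1}, 63--93.

\bibitem{CHOS25} Chen Y., Hosseini B., Owhadi H. and Stuart A. M. 2025, Gaussian measures conditioned on nonlinear observations: consistency, MAP estimators, and simulation. \emph{Stat. Comput.} \textbf{35}.

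\bibitem{COSG19} Cockayne J., Oates C. J., Sullivan T. J. and Girolami M. 2019, Bayesian probabilistic numerical methods. \emph{SIAM Rev.} \textbf{61}, 756--789.

\bibitem{DS11} Dashti M. and Stuart A. M. 2011, Uncertainty quantification and weak approximation of an elliptic inverse problem. \emph{SIAM J. Numer. Anal.} \textbf{49}, 2524--2542; arXiv:1102.0143.

\bibitem{GT83} Gilbarg D. and Trudinger N. S. 1983, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed. Springer.

\bibitem{GN20} Giordano M. and Nickl R. 2020, Consistency of Bayesian inference with Gaussian process priors in an elliptic inverse problem. \emph{Inverse Problems} \textbf{36}, 085001.

\bibitem{GS26} Giordano M. and Szab\'o B., On adaptive posterior contraction rates in Bayesian nonlinear statistical inverse problems. arXiv:2612.42746.

\bibitem{KKSY02} Kim S., Kwon O., Seo J. K. and Yoon J.-R. 2002, On a nonlinear partial differential equation arising in magnetic resonance electrical impedance tomography. \emph{SIAM J. Math. Anal.} \textbf{34}, 511--526.

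\bibitem{LP16} Lyons R. and Peres Y. 2016, \emph{Probability on Trees and Networks}. Cambridge University Press.

\bibitem{Mi74} Miller K. 1974, Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with H\"older continuous coefficients. \emph{Arch. Rational Mech. Anal.} \textbf{54}, 105--117.

\bibitem{NTV16} Nachman A., Tamasan A. and Veras J. 2016, A weighted minimum gradient problem with complete electrode model boundary conditions for conductivity imaging. \emph{SIAM J. Appl. Math.} \textbf{76}, 1321--1343.

\bibitem{Nu06} Nualart D. 2006, \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer.

\bibitem{SSW20} Schillings C., Sprungk B. and Wacker P. 2020, On the convergence of the Laplace approximation and noise-level-robustness of Laplace-based Monte Carlo methods for Bayesian inverse problems. \emph{Numer. Math.} \textbf{145}, 915--971.

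\bibitem{Sp20} Sprungk B. 2020, On the local Lipschitz stability of Bayesian inverse problems. \emph{Inverse Problems} \textbf{36}, 055015.

\bibitem{St10} Stuart A. M. 2010, Inverse problems: a Bayesian perspective. \emph{Acta Numerica} \textbf{19}, 451--559.

\bibitem{Zy88} Zygmund A. 1988, \emph{Trigonometric Series}, Vols. I, II. Cambridge University Press.

\end{thebibliography}

\end{document}
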